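# How Far Can Mirror Flow Reduce Overfitting? Tight Bounds for Shallow Neural Networks in Univariate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Montúfar showed that the function learned by mirror flow in a wide univariate network depends on two design choices: the density of the initial biases and a width-scaled potential. We determine how far these choices can lower the squared test error on $m$ noisy samples, for both ReLU and absolute value activations. With unscaled potentials, which include gradient flow, the best data-independent initialization has error of order $m$. With a fixed initialization, the best scaled potential has error of order $\log m$, even if it is chosen after seeing the data and the target. Tuning either choice alone therefore leaves overfitting catastrophic. Tuning both avoids this. A hypentropy potential and a log-convex bias density, each depending only on $m$, make lazy training return the linear spline asymptotically, and the error tends to two thirds of the noise variance. No pair of choices brings the error to zero.

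## 1 Introduction

An overparametrized network can fit its training data in many ways, and the optimizer decides which fit is returned. Liang and Montúfar (2024) described this decision for mirror flow on wide, shallow, univariate networks. A potential that does not depend on the width has the same effect as gradient flow. A *scaled* potential $\phi$ keeps training lazy but takes it out of the kernel regime. For absolute value networks with bias density $p$, the learned function then minimizes

$$\int D_\phi\Big(\frac{h''(x)}{2p(x)},0\Big)\,p(x)\,dx$$

among the interpolants that the network can represent, where $D_\phi$ is the Bregman divergence. Thus $p$ acts on the location of curvature and $\phi$ acts on its size.

We ask how much better than gradient flow the best member of this family can be. We study noisy labels, where the choice of interpolant has a large effect. Following Mallinar et al. (2022), overfitting is *benign* if the excess test error vanishes as the sample grows, *tempered* if it remains of constant order, and *catastrophic* if it diverges.

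### 1.1 Contributions

We prove lower bounds together with examples of matching order.

| What is tuned | Best error | Attained by |
|---|---|---|
| Initialization and unscaled potential (Theorem 3) | $\Theta(m)$ | Gradient flow, uniform biases |
| Scaled potential (Theorem 4) | $\Theta(\log m)$ | Hypentropy |
| Initialization and scaled potential (Theorem 7) | $\Theta(1)$ | Hypentropy, log-convex bias density |

- The first lower bound is uniform over all bias densities chosen independently of the sample, however irregular.
- The other two hold simultaneously for all admissible potentials. They include ReLU networks, for which Liang and Montúfar left the function space description open.
- The improvement to $\log m$ requires a potential that changes with $m$. Every fixed potential has error at least $m^{1-\varepsilon}$ along a sequence of sample sizes (Proposition 5).

### 1.2 Related works

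**Implicit bias of mirror descent.** Gunasekar et al. (2018) identified the limit of mirror descent on linear models as a Bregman projection. Celentano et al. (2021) studied random feature interpolation with convex penalties through the dual representation that we use. Williams et al. (2019) and Jin and Montúfar (2023) connected gradient descent on wide networks to cubic splines. The hypentropy is due to Ghai et al. (2020). Its $\ell_1$ limit appears in Woodworth et al. (2020), and Wind et al. (2023) studied how it breaks ties between $\ell_1$ minimizers.

**Overfitting in univariate networks.** The closest work is by Joshi et al. (2023). They proved that the squared error of the minimum-norm ReLU interpolant diverges, and that the linear spline is tempered. We take from them the idea that two neighboring pairs of close inputs produce a spike. Our upper bound in Theorem 4 is an approximate version of their bound on spike heights (see also Hanin, 2021). Their lower bound uses an exact description of one piecewise linear interpolant, due to Boursier and Flammarion (2023). Here the interpolants are nonlinear splines with no such description, and we obtain the optimal rate over the whole family.

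**Overfitting under smoothness penalties.** Rakhlin and Zhai (2019) and Buchholz (2022) proved inconsistency of Sobolev kernel interpolation. Karhadkar et al. (2026) obtained a constant lower bound for approximate norm minimizers in $W^{k,r}(\mathbb R^d)$ when $d/r<k<1.5\,d/r$. That range excludes curvature penalties on the line.

## 2 Problem Setup

**Data.** We draw $m$ independent uniform points from $[-1,1]$ and order them as $x_1<\dots<x_m$. The labels are $y_i=f_*(x_i)+\epsilon_i$. The target $f_*$ is a fixed continuous function, and the $\epsilon_i\sim N(0,\tau^2)$, with $\tau>0$, are independent of each other and of the inputs. Writing $\|\cdot\|$ for the norm of $L^2[-1,1]$, the excess test error is

$$R(h)=\tfrac12\|h-f_*\|^2 .$$

**Network.** Let $f(x,\theta)=\sum_{k=1}^n a_k\sigma(w_kx-b_k)+d$, where $\sigma$ is the ReLU or the absolute value. The initial parameter $\hat\theta$ has independent $w_k\sim\mathrm{Unif}\{\pm1\}$ and $b_k\sim p$. It has $a_k=d=0$, as in the experiments of Liang and Montúfar. The density $p$ belongs to the set $\mathcal P$ of even, compactly supported probability densities whose restriction to $[-1,1]$ is continuous and positive.

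**Training.** All parameters follow the mirror flow

$$\dot\theta=-\frac{\eta_0}{n}\big(\nabla^2\Phi(\theta)\big)^{-1}\nabla\mathcal L(\theta),\qquad \mathcal L(\theta)=\frac1{2m}\sum_i\big(f(x_i,\theta)-y_i\big)^2 .$$

A solution is an absolutely continuous curve that satisfies this equation almost everywhere, with any subgradient of $\sigma$ allowed at $0$. For $\phi\in C^2(\mathbb R)$ with $\phi''>0$, the *unscaled* and *scaled* potentials are

$$\Phi(\theta)=\sum_j\phi(\theta_j-\hat\theta_j)\qquad\text{and}\qquad\Phi(\theta)=\frac1{n^2}\sum_j\phi\big(n(\theta_j-\hat\theta_j)\big).$$

Affine terms do not affect the flow, so we normalize $\phi(0)=\phi'(0)=0$.

**Assumption 1.** In the scaled case, $\phi'$ maps $\mathbb R$ onto $\mathbb R$. We call such $\phi$ *admissible* and write $\xi=(\phi')^{-1}$.

This covers every potential in Assumption 8 of Liang and Montúfar, with no threshold on the weight of its quadratic part. It also covers the hypentropy $\rho_\beta(s)=\int_0^s\operatorname{arcsinh}(t/\beta)\,dt$ for every $\beta>0$.

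For $\lambda\in\mathbb R^m$ define

$$q_\pm(b)=\sum_i\lambda_i\,\sigma\big(\pm(x_i-b)\big),\qquad \nu_\pm=\tfrac12\,p\,\xi(q_\pm),\qquad h_\lambda(x)=\sum_\pm\int\sigma\big(\pm(x-b)\big)\nu_\pm(b)\,db. \tag{1}$$

The following variant of Theorems 2 and 9 of Liang and Montúfar identifies the trained network.

**Proposition 2.** *Fix data with distinct inputs in $(-1,1)$, a density $p\in\mathcal P$ and an admissible $\phi$. Exactly one $\lambda$ makes $h_\lambda$ interpolate the data. Call this interpolant $h_{p,\phi}$.*

*With probability tending to one as $n\to\infty$, every solution of the scaled mirror flow converges and satisfies $\sup_t\|\theta(t)-\hat\theta\|_\infty=O(1/n)$. Moreover, $f(\cdot,\theta(\infty))\to h_{p,\phi}$ uniformly on $[-1,1]$, in probability.*

*The same holds for every unscaled potential, with the limit $h_p^{\mathrm{GF}}$ obtained from $\xi(u)=u$.*

From now on the width is infinite. "With high probability", $O_p$ and $o_p$ refer to the sample as $m\to\infty$.

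## 3 Main Results

All results hold for both activations.

### 3.1 Unscaled potentials: no initialization improves the rate

**Theorem 3 (Optimal error with unscaled potentials).**

*(i) For every $\delta>0$ there is $c_\delta>0$ such that, for all large $m$,*

$$\inf_{p\in\mathcal P}\ \mathbb P\big(R(h_p^{\mathrm{GF}})\ge c_\delta\tau^2m\big)\ge1-\delta .$$

*(ii) If $p$ is uniform on $[-1,1]$, then $R(h_p^{\mathrm{GF}})=O_p(m)$.*

The density in (i) may depend on $m$, $f_*$ and $\tau$. It may vary by arbitrarily large factors on arbitrarily fine scales.

### 3.2 Scaled potentials: an exponential improvement, and no more

Let $\mathcal P_m(K)$ consist of those $p\in\mathcal P$ with $p(b)\le Kp(b')$ whenever $b,b'\in[-1,1]$ and $|b-b'|\le1/m$. Each fixed $p\in\mathcal P$ lies in $\mathcal P_m(K)$ for some $K$ and all $m$.

**Theorem 4 (Optimal error with scaled potentials).**

*(i) For every $K\ge1$ there is $c_K>0$ such that, with high probability,*

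$$R(h_{p,\phi})\ge c_K\tau^2\log m\qquad\text{for all admissible }\phi\text{ and all }p\in\mathcal P_m(K).$$

*(ii) For every fixed $p\in\mathcal P$,*

$$\sup_{0<\beta\le e^{-m^3}}R(h_{p,\rho_\beta})=O_p(\log m).$$

The event in (i) does not depend on $\phi$. Even an oracle that selects the potential by its test error therefore overfits catastrophically.

The next result shows that the potential in (ii) has to depend on $m$. Put $\Lambda(H)=\max\{\phi'(H),-\phi'(-H)\}$ and $\gamma(H)=1-\Lambda(H/2)/\Lambda(H)$.

**Proposition 5 (Fixed potentials).** *Fix $p\in\mathcal P$, an admissible $\phi$ and $\varepsilon>0$. Along some infinite sequence of sample sizes, $R(h_{p,\phi})\ge m^{1-\varepsilon}$ with high probability. If $\gamma(H)=H^{-o(1)}$ as $H\to\infty$, this holds along all sample sizes.*

The last condition holds for $|s|^k+\omega s^2$ with $k\ge2$ and $\omega>0$, and for $\cosh s-1$, since then $\gamma\ge1/2$. It also holds for $\rho_\beta$ with fixed $\beta$, since then $\gamma(H)\sim\log2/\log H$.

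**Remark 6 (The limit $\beta\to0$).** In their Remark 10, Liang and Montúfar report a numerical observation that hypentropy solutions approach the variational solution for $|s|^3$. This cannot hold for general data. That solution has the form (1), and the proof of Proposition 5 only needs $\xi$ to be a continuous increasing bijection fixing $0$. Its error is therefore at least $m^{1-\varepsilon}$, whereas Theorem 4(ii) is uniform as $\beta\to0$.

### 3.3 Tuning both: tempered overfitting

**Theorem 7 (Optimal error over potentials and initializations).**

*(i) There is an absolute constant $c>0$ such that, with high probability, $R(h_{p,\phi})\ge c\tau^2$ for all admissible $\phi$ and all $p\in\mathcal P$.*

*(ii) Let $p(b)\propto e^{m^5b^2}\mathbf 1_{[-1,1]}(b)$ and $\phi=\rho_\beta$ with $\beta=e^{-m^8}$. Let $\bar g$ be the linear spline through the data. Then*

$$\sup_{[x_1,x_m]}|h_{p,\phi}-\bar g|=O_p\big(m^{-1/2}\log m\big)\qquad\text{and}\qquad R(h_{p,\phi})\xrightarrow{\ \mathbb P\ }\tfrac23\tau^2 .$$

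Both ingredients of (ii) are needed. The same density with gradient flow has error at least of order $m$. The same potential with any fixed density has error of order $\log m$. In the combination, the potential makes $\int|h''|$ nearly minimal, and the log-convex density pushes this curvature to the two ends of each gap between inputs.

### 3.4 Outline of the proofs

The functions $q_\pm$ are affine between consecutive inputs. Each lower bound combines this fact with a different local pattern in the sample.

**One close pair defeats every initialization.** Two inputs at distance about $m^{-2}$ force a slope of order $m^2$. We find such a pair in a cell that has less $p$-mass than two cells on one side of it. An energy inequality shows that the slope cannot be undone near the pair.

**Two close pairs defeat every potential.** For absolute value networks, $h''/p$ is monotone on each gap. Curvature of one sign therefore cannot concentrate at both ends of a gap. Two pairs of relative width $2^{-j}$ around an ordinary gap then force a spike of height $2^j$. About $m4^{-j}$ such patterns occur, so each dyadic scale adds a constant to the error.

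**A run of large noise values defeats every pair of choices.** Returning to the target on each gap of the run would require more inflection points than (1) allows.

**ReLU networks.** Here $h''/p$ is a sum of two monotone functions that may cancel. We bound the cancellation by the test error itself, using a Wronskian identity. The last two arguments then apply to almost all of the patterns.

## 4 Conclusion

On noisy univariate data, the best error is of order $m$ when the initialization is tuned, $\log m$ when the scaled potential is tuned, and constant when both are tuned. Leaving the kernel regime thus has a large statistical benefit even while training stays lazy, but it never makes overfitting benign.

**Limitations and future work.** The width tends to infinity before the sample size, and our examples use extreme values of $\beta$ and $p$ whose exponents we have not optimized. The bounds match in order but not in their constants. In particular, we do not know whether $2/3$ is optimal among data-independent choices. Multivariate inputs and non-separable potentials are not treated.

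## References

- E. Boursier, N. Flammarion (2023). Penalising the biases in norm regularisation enforces sparsity. NeurIPS.
- S. Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT.
- M. Celentano, T. Misiakiewicz, A. Montanari (2021). Minimum complexity interpolation in random features models. arXiv:2103.15996.
- U. Ghai, E. Hazan, Y. Singer (2020). Exponentiated gradient meets gradient descent. ALT.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro (2018). Characterizing implicit bias in terms of optimization geometry. ICML.
- B. Hanin (2021). Ridgeless interpolation with shallow ReLU networks in 1D is nearest neighbor curvature extrapolation and provably generalizes on Lipschitz functions. arXiv:2109.12960.
- H. Jin, G. Montúfar (2023). Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. JMLR.
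- N. Joshi, G. Vardi, N. Srebro (2023). Noisy interpolation learning with shallow univariate ReLU networks. arXiv:2307.15396.
- K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
- S. Liang, G. Montúfar (2024). Implicit bias of mirror flow for shallow neural networks in univariate regression. arXiv:2410.03988.
- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
- A. Rakhlin, X. Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT.
- F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna (2019). Gradient dynamics of shallow univariate ReLU networks. NeurIPS.
- J. Wind, V. Antun, A. Hansen (2023). Implicit regularization in AI meets generalized hardness of approximation in optimization: sharp results for diagonal linear networks. Preprint.
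- B. Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. COLT.

# Appendix

Appendix A proves Proposition 2 and collects common tools. Appendices B to E prove Theorem 3, Theorem 4, Proposition 5 and Theorem 7. Positive constants $c,C$ may change from line to line.

## A Proof of Proposition 2 and common tools

### A.1 The infinite width limit

In this subsection the data are fixed and $o_p$ refers to $n\to\infty$. Put $\Xi(u)=\int_0^u\xi$ and

$$\Psi(\lambda)=\tfrac12\sum_\pm\int\Xi(q_\pm)\,p-\langle\lambda,y\rangle,\qquad\text{so that}\qquad\nabla\Psi(\lambda)=\big(h_\lambda(x_i)-y_i\big)_i .$$

The functions $b\mapsto\sigma(x_i-b)$ have distinct kinks in $(-1,1)$, so they are linearly independent there. Since $\xi'>0$, this gives $\nabla^2\Psi\succ0$. It also gives $\int|q_+|p\ge c|\lambda|$. As $\Xi$ is nonnegative and superlinear, $\Psi$ is coercive. Hence $\Psi$ has exactly one critical point $\bar\lambda$.

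Rescale time so that $\eta_0=m$. Let $\mathbf f=(f(x_i,\theta))_i$, $r=y-\mathbf f$, $\lambda(t)=\int_0^tr$ and $u_j=\phi'(n(\theta_j-\hat\theta_j))$. Then

$$\theta_j=\hat\theta_j+\frac{\xi(u_j)}n,\qquad\dot u_j=\langle r,\partial_j\mathbf f\rangle,\qquad\dot r=-Hr,\qquad H=\frac1n\sum_j\xi'(u_j)\,\partial_j\mathbf f\,\partial_j\mathbf f^{\top}.$$

The chain rule is valid for any choice of subgradients, because a preactivation has derivative zero almost everywhere on its zero set.

Let $\mathcal K$ be the closed ball of radius $|\bar\lambda|+1$ about $\bar\lambda$. Choose $\kappa>0$ with $\nabla^2\Psi\succeq2\kappa I$ on $\mathcal K$. Stop the flow when $\lambda$ reaches $\partial\mathcal K$, when $\int_0^t|r|=|y|/\kappa+1$, or when $\|\theta-\hat\theta\|_\infty=1$.

Up to that time all $\partial_j\mathbf f$ are bounded. Thus $|u_j|\le C$ and $\|\theta-\hat\theta\|_\infty\le C/n$. Consequently the variable $u_j$ belonging to $a_k$ equals $\sum_i\lambda_i\sigma(\hat w_kx_i-\hat b_k)+O(1/n)$. The uniform law of large numbers on $\mathcal K\times[-1,1]$ and the evenness of $p$ give, uniformly up to the stopping time,

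$$f(x,\theta)=h_\lambda(x)+o_p(1),\qquad H\succeq\nabla^2\Psi(\lambda)-o_p(1)I .$$

For the second estimate we keep only the output weights in the sum defining $H$. With probability tending to one, it follows that

$$|r(t)|\le e^{-\kappa t}|y|,\qquad\tfrac{d}{dt}\tfrac12|\lambda-\bar\lambda|^2\le-2\kappa|\lambda-\bar\lambda|^2+o_p(1).$$

So none of the three stopping conditions is met. All $u_j$ converge and $\lambda(\infty)=\bar\lambda+o_p(1)$, which proves the scaled case.

For an unscaled potential take $u_j=n\phi'(\theta_j-\hat\theta_j)$. The same equations hold with $\xi(u)$ replaced by $n\xi(u/n)$. This converges to $u/\phi''(0)$ in $C^1$ on compact sets, so the same argument applies. The factor $1/\phi''(0)$ is absorbed into $\lambda$. ∎

### A.2 Normalization and minimality

Replacing $|s|$ by $|s|/2$ and halving the labels halves the interpolant (1). Our statements are invariant under this change, so in the absolute value case we use $\sigma(s)=|s|/2$. For both activations we then have

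$$\sigma(s)+\sigma(-s)=|s|,\qquad h''=\nu_++\nu_- .$$

**Lemma 8.** *Let $g\in C^1(\mathbb R)$ be a piecewise polynomial that interpolates the data and vanishes outside $[-1,1]$. Then the functions $q_\pm$ belonging to $h=h_{p,\phi}$ satisfy*

$$\tfrac12\sum_\pm\int\phi(\xi(q_\pm))\,p\le\int_{-1}^1\phi(g''/p)\,p .$$

*Proof.* Let $\alpha=g''/p$ on $[-1,1]$ and $\alpha=0$ elsewhere. By convexity,

$$\phi(\alpha)\ge\phi(\xi(q_\pm))+q_\pm\big(\alpha-\xi(q_\pm)\big).$$

Multiply by $p/2$, integrate, and sum over the two signs. Since $g(x)=\frac12\int|x-b|g''(b)\,db$, the last term contributes $\sum_i\lambda_i(g(x_i)-h(x_i))=0$. ∎

### A.3 Spacings

Set $x_0=-1$, $x_{m+1}=1$ and $y_0=y_{m+1}=\epsilon_0=\epsilon_{m+1}=0$. The *gaps* are $I_i=[x_i,x_{i+1}]$ for $0\le i\le m$, with lengths $L_i$. We use the standard representation

$$L_i=\ell E_i,\qquad \ell=2\Big/\sum_{i=0}^mE_i,$$

where the $E_i$ are independent standard exponentials, independent of the noise. With high probability $1/m\le\ell\le3/m$.

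Let $\bar g$ be the linear spline through $(x_i,y_i)_{0\le i\le m+1}$, extended by zero. Let $s_i$ be its slope on $I_i$ and $\Delta_i$ the jump of its slope at $x_i$. Put $Z_i=2\|f_*\|_\infty+|\epsilon_i|+|\epsilon_{i+1}|$. The $Z_i$ are independent of the spacings, and

$$|y_i|+|y_{i+1}|\le Z_i,\qquad|s_i|\le Z_i/(\ell E_i).$$

**Lemma 9.** *Consider $O(m)$ nonnegative random variables $X_i$, possibly dependent. If $\mathbb P(X_i>t)\le C/t$ for all $i,t$, then $\sum X_i=O_p(m\log m)$. If $\mathbb P(X_i>t)\le C/\sqrt t$ for all $i,t$, then $\sum X_i=O_p(m^2)$.*

*Proof.* Truncate at $Mm$ or $Mm^2$, respectively. This changes the sum with probability $O(M^{-1/2})$. Apply Markov's inequality to the truncated sum. ∎

All tail bounds below follow by conditioning and using $\mathbb P(E_i<t)\le t$.

## B Proof of Theorem 3

For $\xi(u)=u$ the interpolant is linear in the labels, and

$$h''=pq,\qquad q(b)=\tfrac12\big(q_+(b)+q_-(b)\big)=\tfrac12\sum_i\lambda_i|x_i-b| .$$

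### B.1 Lower bound

**Finding a pair.** Divide $[-1,1]$ into $m$ equal intervals, and divide each of them into nine equal cells. In each interval, let $Q$ be a cell of least $p$-mass among the second, fourth, sixth and eighth. At least two of the other three lie on the same side of $Q$.

Fix $M>1$. Call an interval *good* if it contains exactly two inputs, both in the middle third of $Q$, at distance at most $M/m^2$. Two given independent inputs are placed in this way with a probability $a\ge cM/m^3$ that depends on neither $p$ nor the interval. The probabilities that one given interval is good, and that two given intervals are both good, are

$$\pi_1=\tbinom m2a\big(1-\tfrac1m\big)^{m-2},\qquad\pi_2=\tbinom m2\tbinom{m-2}2a^2\big(1-\tfrac2m\big)^{m-4}.$$

Thus $m\pi_1\ge cM$ and $\pi_2/\pi_1^2\to1$. By Chebyshev's inequality, a good interval exists with probability at least $1-C/M-o(1)$, uniformly in $p$.

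Take the first good interval and let $z<z'$ be its inputs. By reflection, assume that two cells at least as heavy as $Q$ lie to its right. Let $u$ be the gradient flow interpolant with label $1$ at $z'$ and label $0$ at all other inputs. Let $q$ and $\lambda$ belong to $u$.

**An energy inequality.** The jump of $q'$ at $z'$ is the coefficient $\lambda_i$ of that input. Therefore

$$q'(z'+)-q'(z'-)=\sum_i\lambda_iu(x_i)=\int\frac p2\,(q_+^2+q_-^2)\ge\int_z^{z'}pq^2=\int_z^{z'}qu''.$$

The last integral equals $q(z')u'(z')-q(z)u'(z)-q'(z'-)$. Hence

$$-q(z)u'(z)\le q'(z'+)-q(z')u'(z'). \tag{2}$$

Rescale the interval to $[0,9]$, so that $Q=[k-1,k]$ for some $k$. Inequality (2) is unchanged, and $u''=pq$ still holds after multiplying $p$ by a constant. In these units put

$$P=\int_Qp,\qquad S=\frac1{z'-z}\ge3,\qquad N=\int_{z'}^9|u|,\qquad q^*=\max_{[z',9]}|q| .$$

We claim that $N\ge cS$ for an absolute constant $c$.

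**To the right of the pair.** The function $q$ is affine on $[z',9]$, and the two heavy cells are at distance at least $1$. So $|q|\ge q^*/20$ throughout one of them. Let $\psi$ be a smooth cutoff with values in $[0,1]$, supported in $[k,9]$ and equal to $1$ on $[k+1,8]$. Then

$$P(q^*/20)^2\le\int pq^2\psi=\int u\,(q\psi)''\le Cq^*N,$$

so $Pq^*\le CN$.

Integrating $u'$ against a smooth probability density on $[k-\frac13,k]$ gives a point there with $|u'|\le CN$. Between $z'$ and that point, $u'$ changes by at most $Pq^*$. Thus

$$P|q(z')|,\quad P|q'(z'+)|,\quad|u'(z')|\ \le\ CN .$$

**Inside the pair.** Suppose that $CN\le S/10$. There is $t\in(z,z')$ with $u'(t)=S$, so $\int_t^{z'}pq\le-S/2$. Since $q$ is affine on $[z,z']$ and $P|q(z')|\le S/10$, this forces $Pq(z)\le-S/2$.

It follows that $q\le|q(z')|$ on $[z,z']$. Hence $u'(z)\ge S-P|q(z')|\ge S/2$. Multiplying (2) by $P$ now gives $S^2/4\le S/10+S^2/100$, which is false for $S\ge3$. The claim follows.

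**Adding the noise.** Since $S\ge2m/(9M)$, Cauchy–Schwarz gives $\|u\|^2\ge cm/M^2$ in the original units. Condition on everything except the noise $\epsilon$ at $z'$. Then $h_p^{\mathrm{GF}}-f_*=v+\epsilon u$ for a fixed function $v$, and

$$\|v+\epsilon u\|\ge\Big|\epsilon+\frac{\langle v,u\rangle}{\|u\|^2}\Big|\,\|u\| .$$

The first factor on the right exceeds $\tau/M$ with probability at least $1-1/M$. So $R\ge c\tau^2m/M^4$ with probability at least $1-C/M-o(1)$. Taking $M$ large proves (i). ∎

### B.2 Upper bound

Let $p$ be uniform and $h=h_p^{\mathrm{GF}}$. Let $g$ be the piecewise cubic Hermite interpolant of $(x_i,y_i)_{0\le i\le m+1}$ with the following slopes: zero at $\pm1$, and at each input the secant slope of the shorter adjacent gap.

If the end slopes on a gap of length $L$ differ from the secant slope by $e$ and $e'$, that gap contributes $4(e^2+ee'+e'^2)/L$ to $\|g''\|^2$. Lemma 8 therefore gives

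$$\|h''\|^2\le\|g''\|^2\le\frac{6s_0^2}{L_0}+\frac{6s_m^2}{L_m}+12\sum_{i=1}^m\Big(\frac{s_{i-1}^2}{L_i}+\frac{s_i^2}{L_{i-1}}\Big)=O_p(m^5).$$

The last step uses Lemma 9, because $Z_i^2/(E_i^2E_{i\pm1})$ has tail at most $C/\sqrt t$.

On $I_0\cup I_1$ we obtain $|h'|\le|s_1|+(L_0+L_1)^{1/2}\|h''\|=O_p(m^2)$. The same holds at the other end. So $I_0$ and $I_m$ contribute $O_p(m)$ to $\|h\|^2$.

The function $h$ is a cubic spline. For $2\le i\le m-1$, its slopes $v_i=h'(x_i)$ satisfy the classical relation

$$L_iv_{i-1}+2(L_{i-1}+L_i)v_i+L_{i-1}v_{i+1}=3(L_is_{i-1}+L_{i-1}s_i).$$

Thus $|v_i|\le t_i+\frac12\max(|v_{i-1}|,|v_{i+1}|)$, where $t_i=\frac32(|s_{i-1}|+|s_i|)$. Put $t_1=|v_1|$ and $t_m=|v_m|$. Iterating gives $|v_i|\le2\sum_j2^{-|i-j|}t_j$.

On each remaining gap, $|h|\le Z_i+L_i(|v_i|+|v_{i+1}|)$. With $\Gamma_j=\sum_i2^{-|i-j|}E_i^3$, Cauchy–Schwarz yields

$$\int_{x_1}^{x_m}h^2\le O_p(1)+C\ell^3\sum_j\Gamma_jt_j^2\le O_p(m)+C\ell\sum_j\frac{\Gamma_jZ_j^2}{E_j^2}.$$

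The variable $\Gamma_j-E_j^3$ has bounded mean and is independent of $E_j$. So each term of the last sum has tail at most $C/\sqrt t$. Lemma 9 gives $\|h\|^2=O_p(m)$. ∎

## C Proof of Theorem 4

Write $h=h_{p,\phi}$, $J_-=[-1,-\frac12]$ and $J_+=[\frac12,1]$.

### C.1 Controlling cancellation in ReLU networks

**Lemma 10.** *For every $p$ and $\phi$ there is $J\in\{J_-,J_+\}$ with*

$$\int_J|\nu_+-\nu_-|\le C\big(L_0^{-3/2}+L_m^{-3/2}\big)\|h\|,$$

*where $C$ is an absolute constant.*

*Proof.* For the absolute value, $\nu_+=\nu_-$. For the ReLU, $A=q_+-q_-$ is affine, and we may assume that it is not identically zero. Since $\xi$ is increasing, $A(\nu_+-\nu_-)\ge0$.

Divide $A$ by $\max_{[-1,1]}|A|$. Then $|A'|\le1$, and $|A|\ge\frac12$ on one of the intervals $J_\pm$, which we call $J$. Differentiating (1) gives

$$W(z):=A(z)h'(z)-A'h(z)=\int_{b<z}A\nu_+-\int_{b>z}A\nu_- .$$

To the right of $x_m$ we have $\nu_+=0$, and hence $A\nu_-\le0$. So $W(z')\ge\int A\nu_+$ for $z'\in I_m$. To the left of $x_1$ we have $\nu_-=0$, and hence $A\nu_+\ge0$. So $W(z)\ge-\int A\nu_-$ for $z\in I_0$. Adding these,

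$$W(z)+W(z')\ge\int A(\nu_+-\nu_-)\ge\tfrac12\int_J|\nu_+-\nu_-| .$$

Average $z$ and $z'$ against rescaled copies $\psi$ of a fixed smooth probability density, supported in $I_0$ and $I_m$. On a gap of length $L$,

$$\int W\psi=-\int h\,(2A'\psi+A\psi')\le CL^{-3/2}\|h\| .\qquad∎$$

For an interval $U\subset J$ with left endpoint $z$, define

$$e_U=\int_U|\nu_+-\nu_-|,\qquad g_U(x)=h(x)+\int_z^x(x-b)(\nu_+-\nu_-)(b)\,db .$$

On $U$ we have

$$g_U''=p\,\xi(q_+),\qquad|g_U'-h'|\le e_U,\qquad|g_U-h|\le|U|\,e_U . \tag{3}$$

**Blocks.** Split the ordered inputs into consecutive *blocks* of six, discarding any remainder. We write $z_0<\dots<z_5$ for the inputs of a block and $\epsilon(z_i)$ for their noise. The five variables $E_i$ and six noise variables of a block are independent of those of all other blocks.

With high probability, the first $\lfloor m/31\rfloor$ blocks lie in $J_-$, the last $\lfloor m/31\rfloor$ blocks lie in $J_+$, and $L_0,L_m\ge m^{-1.06}$. We use only these two families of blocks.

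In proving Theorems 4(i) and 7(i) we may assume $\|h\|\le\log m$, since otherwise both bounds are immediate. Lemma 10 then bounds $\int_J|\nu_+-\nu_-|$ by $m^{1.6}$ for large $m$. Call a block in $J$ *clean* if $e_U\le m^{0.9}$ for $U=[z_0,z_5]$. For every $p$ and $\phi$,

$$\text{at most }m^{0.7}\text{ blocks in }J\text{ are not clean.} \tag{4}$$

On a clean block of length at most $10\ell$, (3) gives $|g_U-h|\le30m^{-0.1}$.

### C.2 Lower bound

**Lemma 11.** *Let $z_0<\dots<z_5$. Suppose that the first, third and fifth gaps have lengths in $[1,2]$, and that the other two have lengths at most $\delta\le1$. Let $g''=\tilde p\,\zeta$, where $\tilde p$ and $\zeta$ are continuous, $1\le\tilde p\le K'$, and $\zeta$ is monotone on each gap. If*

$$g(z_1)-g(z_2)\ge\tau\qquad\text{and}\qquad g(z_4)-g(z_3)\ge\tau,$$

*then $N:=\int_{z_0}^{z_5}|g|\ge c\tau/\delta$, where $c>0$ depends only on $K'$.*

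*Proof.* Consider one of the three long gaps, and let $\zeta_0$ be the value of $\zeta$ at its midpoint. If $\zeta_0\ne0$, monotonicity gives a half of the gap on which $g''$ has constant sign and $|g''|\ge|\zeta_0|$. Integrating $g''$ against a smooth bump on that half, and integrating by parts twice, gives $|\zeta_0|\le CN$. Integrating $g'$ against such bumps shows that each half contains a point with $|g'|\le CN$.

If $\zeta$ is nondecreasing, then $g''\le K'CN$ on the left half and $g''\ge-K'CN$ on the right half. Integrate from the two points just found to the ends of the gap. For a constant $C_1=C_1(K')$ we obtain:

- (a) If $\zeta$ is nondecreasing on a long gap, then $\zeta\le C_1N$ at its left end and $g'\ge-C_1N$ at both ends.
- (b) If $\zeta$ is nonincreasing on a long gap, then $\zeta\le C_1N$ at its right end.

The hypotheses are invariant under reflection, so assume that $\zeta$ is nondecreasing on $[z_2,z_3]$. By (a), $\zeta(z_2)\le C_1N$ and $g'(z_2)\ge-C_1N$.

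If $\zeta(z_1)\le C_1N$, then $g''\le K'C_1N$ on $[z_1,z_2]$. Hence $g'\ge-(1+K')C_1N$ on that gap.

If $\zeta(z_1)>C_1N$, then (b) shows that $\zeta$ is nondecreasing on $[z_0,z_1]$, and (a) gives $g'(z_1)\ge-C_1N$. On $[z_1,z_2]$ the function $\zeta$ is nonincreasing, so $g''$ can change sign only from positive to negative. The minimum of $g'$ on this gap is therefore attained at an endpoint and is at least $-C_1N$.

In either case $g'\ge-(1+K')C_1N$ on $[z_1,z_2]$. The mean of $g'$ there is at most $-\tau/\delta$, which proves the lemma. ∎

*Proof of Theorem 4(i).* For $1\le j\le0.1\log_2m$, say that a block has *type $j$* if the following hold:

- its first, third and fifth gaps have lengths in $[\ell,2\ell]$;
- its other two gaps have lengths in $(2^{-j-1}\ell,2^{-j}\ell]$;
- $\epsilon(z_1)-\epsilon(z_2)\ge2\tau$ and $\epsilon(z_4)-\epsilon(z_3)\ge2\tau$.

The types are mutually exclusive, and type $j$ has probability at least $c4^{-j}$. By Chernoff's inequality and a union bound, with high probability both families contain at least $cm4^{-j}\ge cm^{0.8}$ blocks of every type $j$. This event does not involve $p$ or $\phi$.

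Now fix any $p\in\mathcal P_m(K)$ and any admissible $\phi$. By (4), at least half of these blocks of each type in $J$ are clean. On a clean block of type $j$, the function $g_U$ satisfies the two inequalities of Lemma 11 for large $m$, because $f_*$ is uniformly continuous.

The function $\xi(q_+)$ is monotone on each gap. The block has length at most $21/m$, so $p$ varies on it by a factor of at most $K^{21}$. Apply Lemma 11 in units of $\ell$ with $\delta=2^{-j}$. It gives $\int_Ug_U^2\ge c_K\tau^2\ell4^j$. Since $|g_U-h|\le30m^{-0.1}$, the same bound holds for $h$ with a smaller constant. Summing over blocks,

$$\|h\|^2\ge\sum_{1\le j\le0.1\log_2m}cm4^{-j}\cdot c_K\tau^2\ell4^j\ge c_K'\tau^2\log m .$$

Since $\|f_*\|$ is fixed, (i) follows. ∎

### C.3 Upper bound

Let $\phi=\rho_\beta$, $T=\log(1/\beta)$, $p_{\min}=\min_{[-1,1]}p$, and

$$V=\int\big(|\nu_+|+|\nu_-|\big),\qquad D=\sum_{i=0}^{m+1}|\Delta_i| .$$

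Since $D\le2\ell^{-1}\sum_iZ_i/E_i$, Lemma 9 gives $D=O_p(m^2\log m)$.

**Lemma 12.** *We have $V\le D+O_p(\log^2m)$, uniformly over all $p$ and $\beta$ with $T\ge m^2(1+\log(1/p_{\min}))$.*

*Proof.* Let $\vartheta=m^{-2}$. Define $\chi$ on $[0,1]$ by $\chi(0)=0$, $\chi'(0)=-1$ and

$$\chi''=\frac{1+\vartheta}{\vartheta}\ \text{ on }(0,\vartheta),\qquad\chi''=-\frac{\vartheta}{1-\vartheta}\ \text{ on }(\vartheta,1).$$

Then $\chi(1)=\chi'(1)=0$ and $\int_0^1|\chi''|=1+2\vartheta$. Extend $\chi$ by zero and put

$$g(x)=\bar g(x)+\sum_{i=0}^m\Delta_iL_i\,\chi\Big(\frac{x-x_i}{L_i}\Big)+\Delta_{m+1}L_m\,\chi\Big(\frac{1-x}{L_m}\Big).$$

The added terms vanish at all $x_i$ and cancel the kinks of $\bar g$, so Lemma 8 applies to $g$. Moreover $\int|g''|\le(1+2\vartheta)D$. With high probability, $\|g''\|_\infty\le2D/(\vartheta\min_iL_i)\le m^7$.

The convex conjugate of $\rho_\beta$ is $\beta(\cosh u-1)$. Fenchel's inequality at $u=\pm T$ and the bound $\operatorname{arcsinh}t\le\log(1+2t)$ give

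$$T|s|-1\le\rho_\beta(s)\le|s|\big(T+\log(1+2|s|)\big).$$

Lemma 8 therefore yields

$$TV-1\le(1+2\vartheta)D\big(T+\log(1+2m^7/p_{\min})\big).$$

Dividing by $T$ gives $V\le1+(1+Cm^{-2}\log m)D$. ∎

*Proof of Theorem 4(ii).* Lemma 12 applies for large $m$. Let $B_0,\dots,B_{m+1}$ be the piecewise linear hat functions on $[-1,1]$ with knots $x_i$, and put $M_i=\int_{-1}^1|h''|B_i$. The hats sum to one, so $\sum_iM_i\le V$. For $2\le i\le m-1$, interpolation gives $\int h''B_i=\Delta_i$, so $M_i\ge|\Delta_i|$.

The four remaining $\Delta_i$ are $O_p(m)$. Hence $X:=V-\sum_{i=2}^{m-1}|\Delta_i|=O_p(m)$, and

$$M_i\le|\Delta_i|+X\ \text{ for all }i,\qquad M_0+M_1+M_m+M_{m+1}\le X .$$

We have $h'(x_1)=s_1-\int_{I_1}h''B_1$. It follows that $|h'|\le|s_1|+M_0+M_1=O_p(m)$ on $I_0$. Together with the same bound on $I_m$, this gives

$$\sup_{I_0\cup I_m}|h|=O_p(1). \tag{5}$$

For $1\le i\le m-1$, the function $h-\bar g$ vanishes at both ends of $I_i$. The Dirichlet Green's function of $I_i$ is bounded in absolute value by

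$$\psi_i(b)=\frac{(b-x_i)(x_{i+1}-b)}{L_i}=L_iB_i(b)B_{i+1}(b).$$

Thus

$$\sup_{I_i}|h-\bar g|\le\int_{I_i}\psi_i|h''|\le L_i\min(M_i,M_{i+1}). \tag{6}$$

Since $\min(|\Delta_i|,|\Delta_{i+1}|)\le|s_i|+\min(|s_{i-1}|,|s_{i+1}|)$, we obtain

$$\sup_{I_i}|h|\le2Z_i+L_iX+G_i,\qquad G_i=E_i\min\Big(\frac{Z_{i-1}}{E_{i-1}},\frac{Z_{i+1}}{E_{i+1}}\Big).$$

Both $\sum_iL_iZ_i^2$ and $X^2\sum_iL_i^3$ are $O_p(1)$. Finally,

$$\mathbb P(E_iG_i^2>t)\le\frac{\mathbb E[E_i^3Z_{i-1}Z_{i+1}]}t\le\frac Ct ,$$

so Lemma 9 gives $\sum_iL_iG_i^2=O_p(\log m)$. All of these bounds are uniform in $\beta$. ∎

## D Proof of Proposition 5

Fix $0<\kappa<1/20$ with $15\kappa\le\varepsilon$. Call $m$ *suitable* if some $H\in[m^{3-2\kappa},2m^{3-2\kappa}]$ satisfies $\gamma(H)\ge m^{-\kappa}$.

If $\gamma(H)=H^{-o(1)}$, all large $m$ are suitable. In general $\Lambda(H)\to\infty$, so $\prod_j(1-\gamma(2^j))=0$ and $\sum_j\gamma(2^j)=\infty$. Hence $\gamma(2^j)\ge j^{-2}$ infinitely often, and infinitely many $m$ are suitable.

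It suffices to show that $\|h\|\ge m^{1/2-7\kappa}$ with high probability along suitable $m$. With high probability $L_0,L_m\ge m^{-1-\kappa/2}$. Also with high probability, each of $J_\pm$ contains a block with the following properties, since a single block has them with probability at least $cm^{\kappa-1}$:

- $z_1-z_0$ and $z_3-z_2$ lie in $[\ell,2\ell]$, and $z_2-z_1\le m^{\kappa-1}\ell$;
- $|\epsilon(z_i)|\le2\tau$ for $i\le3$, and $\epsilon(z_2)-\epsilon(z_1)\ge2\tau$.

Suppose that $\|h\|<m^{1/2-7\kappa}$. Take such a block in the interval $J$ of Lemma 10, and let $U=[z_0,z_3]$. Then $e_U\le m^{2-6\kappa}$ for large $m$.

By (3), the secant slope of $g_U$ is at least $cm^{2-\kappa}$ on the middle gap and is $O(m^{2-6\kappa})$ on the two outer gaps. So $g_U''$ takes a value above $cm^{3-\kappa}$ and a value below $-cm^{3-\kappa}$. Since $p$ is fixed, $\xi(q_+)$ exceeds $H$ somewhere on $U$ and is below $-H$ somewhere on $U$. Thus $q^*:=\max_U|q_+|\ge\Lambda(H)$.

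This maximum is attained at one of $z_0,\dots,z_3$. Each of these points is an endpoint of an outer gap, on which $|q_+'|\le2q^*/\ell$. On a subinterval of length $\delta=m^{-\kappa}\ell/2$ we therefore have

$$|q_+|\ge(1-\gamma(H))\,q^*\ge\Lambda(H/2).$$

There $g_U''$ has constant sign and $|g_U''|\ge cH$. Integrating against a smooth bump gives

$$\|g_U\|_{L^2(U)}\ge cH\delta^{5/2}\ge cm^{1/2-4.5\kappa}.$$

But (3) gives $\|g_U-h\|_{L^2(U)}\le Cm^{1/2-6\kappa}$. This contradicts the assumed bound on $\|h\|$. ∎

## E Proof of Theorem 7

### E.1 Lower bound

Consider blocks whose five gaps all have lengths in $[\ell,2\ell]$ and whose six noise values all exceed $4\tau$. With high probability each family contains at least $cm$ of them, where $c$ is absolute. Fix any $p$ and $\phi$. By (4), at least $cm/2$ of those in $J$ are clean.

On such a block put $F=f_*(z_0)$. For large $m$ we have $g_U(z_i)\ge F+3\tau$ for every $i$. We claim that $g_U\ge F+2\tau$ throughout one of the first three gaps.

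Otherwise $g_U$ falls and then rises on each of the three gaps. Applying the mean value theorem twice gives five ordered points in $(z_0,z_3)$ at which $g_U''$ has signs $+,-,+,-,+$. By (3), $q_+$ has the same signs there. This is impossible, because $q_+$ consists of three affine pieces on $[z_0,z_3]$.

Hence, for large $m$, each of these blocks has a gap of length at least $\ell$ on which $h-f_*\ge\tau$. Summing gives $R(h)\ge c\tau^2$. ∎

### E.2 Convergence to the linear spline

Here $p_{\min}\ge\frac12e^{-m^5}$ and $T=m^8$, so Lemma 12 applies. In particular $V=O_p(m^2\log m)$, and (5) and (6) hold. Since $\xi(u)=\beta\sinh u$,

$$|h''|\le\varrho:=\tfrac12\beta p\,(\cosh q_++\cosh q_-),\qquad\int\varrho\le V+\beta .$$

On each gap, $\varrho$ is a sum of functions of the form $\exp(m^5b^2+c_1b+c_2)$. Therefore $\varrho''\ge2m^5\varrho$ there.

The function $\psi_i^2$ and its derivative vanish at both ends of $I_i$, and $(\psi_i^2)''\le2$. Integrating by parts twice,

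$$2m^5\int_{I_i}\psi_i^2\varrho\le\int_{I_i}\psi_i^2\varrho''=\int_{I_i}(\psi_i^2)''\varrho\le2\int_{I_i}\varrho .$$

By (6) and Cauchy–Schwarz,

$$\sup_{[x_1,x_m]}|h-\bar g|\le\max_i\int_{I_i}\psi_i\varrho\le m^{-5/2}(V+\beta)=O_p\big(m^{-1/2}\log m\big).$$

By uniform continuity of $f_*$, the function $h-f_*$ is within $o_p(1)$ of the linear spline through the noise values, uniformly on $[x_1,x_m]$. By (5), the two end gaps contribute $o_p(1)$ to the error. The law of large numbers now gives

$$R(h)=\frac\ell2\sum_{i=1}^{m-1}E_i\,\frac{\epsilon_i^2+\epsilon_i\epsilon_{i+1}+\epsilon_{i+1}^2}{3}+o_p(1)\ \xrightarrow{\ \mathbb P\ }\ \frac23\tau^2 .\qquad∎$$
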